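# On Sampling Random Features From Population Leverage Scores: An Exact Algorithm and Optimal Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leverage scores define an optimized distribution for random features. It depends on the unknown input distribution, so it is normally replaced by an empirical version. We show that this replacement is unnecessary. For every bounded feature map and every input distribution, we give an algorithm whose output has *exactly* the optimized distribution at regularization level $\lambda$. The algorithm never evaluates a kernel. When the degrees of freedom are bounded below, as they are for Fourier features, it draws $O(1/\lambda)$ unlabeled inputs and random features in expectation. For Gaussian Fourier features this is optimal, and the smallest worst-case total variation error with a fixed budget of $N$ inputs is $\exp(-\Theta(\lambda N))$. Empirical leverage scores can have error of order $1/(\lambda N)$, even with an unlimited pool of features.

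## I. Introduction

Random features replace a kernel method by a linear model on randomly chosen basis functions [1]. The number of functions needed depends on how they are chosen. Bach [2] showed that sampling in proportion to *leverage scores* reduces this number to the degrees of freedom of the problem, up to a logarithm. Guarantees for ridge regression [3] and support vector machines [4] assume access to the same distribution.

Shahrampour and Kolouri [5] examined what this assumption leaves out. The scores involve an infinite-dimensional operator determined by the unknown input distribution, and they live on an infinite set of features. Empirical Leverage Score Sampling (ELSS), which they analyze, replaces both objects by finite samples, and each replacement adds a term to their bound. They also observed that column sampling methods do not apply directly, because the kernel between two *features* is itself an unknown expectation over inputs.

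Their analysis treats the optimized distribution as something to estimate. A learner, however, only has to draw from it. This suggests the following question:

*Given only unlabeled samples, how close can the law of a selected feature be to the population leverage score distribution?*

In this paper we show that the two can be equal. Our sampler uses a random number of samples, with mean $O(1/\lambda)$ and an exponential tail (Theorem 1). Both the mean and the tail exponent are optimal up to constants (Theorem 2). To our knowledge, earlier general-purpose samplers for this distribution are all approximate.

The construction tilts the ELSS pool of inputs and features by a determinant, which makes the empirical scores unbiased. We generate the tilted pool by coupling from the past. The main step is a log-determinant potential showing that the coupling contracts at a constant rate although neither kernel is available.

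## II. Problem Formulation

**Preliminaries:** The inputs and features lie in standard Borel probability spaces $(\mathcal X,p)$ and $(\Omega,\tau)$. The feature map $\phi:\mathcal X\times\Omega\to\mathbb R$ is measurable. We write $\mathrm{TV}$ for total variation distance. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

### A. Kernels, Leverage Scores, and Samplers

The feature map defines two kernels,
$$k(x,x')=\int\phi(x,\omega)\phi(x',\omega)\,d\tau(\omega),\qquad g(\omega,\omega')=\int\phi(x,\omega)\phi(x,\omega')\,dp(x).$$
Let $\Phi:L^2(\tau)\to L^2(p)$ be the integral operator with kernel $\phi$, and let $\Sigma=\Phi\Phi^*$. The leverage score, the degrees of freedom and the optimized distribution are
$$s_\lambda(\omega)=\langle\phi(\cdot,\omega),(\Sigma+\lambda)^{-1}\phi(\cdot,\omega)\rangle,\qquad d_\lambda=\int s_\lambda\,d\tau,\qquad q_\lambda(d\omega)=\frac{s_\lambda(\omega)}{d_\lambda}\,\tau(d\omega).$$
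Since $d_\lambda=\mathrm{Tr}[\Sigma(\Sigma+\lambda)^{-1}]$, we have $d_\lambda\le d_{\lambda/t}\le t\,d_\lambda$ for $t\ge1$. We also set $Z_\lambda=\det(I+\Sigma/\lambda)$.

A *sampler* is a randomized algorithm that knows $\lambda$, requests independent draws from $p$ and $\tau$, evaluates $\phi$, and computes exactly with real numbers.

### B. Pools and Empirical Leverage Scores

A *pool* $P=(X,W)$ is a finite set of points of two types: inputs $X$ and features $W$. Distinct points may have the same location. Let $\mathbf A=[\phi(x,\omega)]_{x\in X,\omega\in W}$, and for $\gamma>0$ define
$$\ell_\gamma(P)=\log\det(I+\gamma\mathbf A^\top\mathbf A),\qquad \mathbf Q_\gamma(P)=\gamma\mathbf A^\top\mathbf A(I+\gamma\mathbf A^\top\mathbf A)^{-1},\qquad \hat d_\gamma(P)=\mathrm{Tr}\,\mathbf Q_\gamma(P).$$
ELSS draws $N_0$ inputs and $M_0$ features, takes $\gamma=1/(\lambda N_0M_0)$, and returns the feature $z$ with probability $[\mathbf Q_\gamma]_{zz}/\hat d_\gamma$.

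For a feature $z\notin P$ with column $\mathbf a=[\phi(x,z)]_{x\in X}$, define
$$r(z\mid P)=\mathbf a^\top(\gamma^{-1}I+\mathbf A\mathbf A^\top)^{-1}\mathbf a=\min_{\mathbf v}\big\{\gamma\|\mathbf a-\mathbf A\mathbf v\|^2+\|\mathbf v\|^2\big\}.\tag{1}$$
For an input $z$, use its row in place of $\mathbf a$ and $\mathbf A^\top$ in place of $\mathbf A$.

Let $\Pi_n$ be the law under which $X$ and $W$ are independent Poisson processes with intensities $np$ and $n\tau$. For a level $\nu\in(0,1]$, set
$$\varepsilon=10^{-7},\qquad n=\frac1{\varepsilon\nu},\qquad\gamma=\frac1{\nu n^2}=\frac\varepsilon n,\qquad \mu_\nu(dP)=\frac{e^{\ell_\gamma(P)}}{Z_\nu}\,\Pi_n(dP).\tag{2}$$
Lemma 2 shows that $\mu_\nu$ is a probability measure under which the diagonal of $\mathbf Q_\gamma$ is unbiased for $s_\nu\,d\tau$. Two obstacles remain. We must generate this *tilted pool* from samples alone, and we must avoid dividing by the random trace, which would bring the bias back.

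### C. Bracketing the Tilted Pool

**The dominating process.** Divide $(-\infty,0]$ into *rounds* of length 8. A round consists of a feature phase of length 4 followed by an input phase of length 4. During a phase, only points of the active type change in a pool $D$:

- Each point dies at rate 1.
- New points are born at rate $n(1+\gamma|D|)$.
- A newborn receives a location from $\tau$ or $p$, and a *mark* uniform on $[0,1+\gamma|D|]$, where $|D|$ is the size just before its birth.

Points with mark at most 1 are called *base points*.

Ignoring marks, both phases are reversible for the law proportional to $\prod_{0\le i<|D|}(1+\gamma i)\,\Pi_n(dD)$. Under this law the types are fair coin flips, and $|D|$ is negative binomial with generating function $\big(\frac{1-2\varepsilon}{1-2\varepsilon y}\big)^{1/\gamma}$. We take $D$ stationary. It can be generated backward from time 0 with the same rates, and a mark is attached when the birth time is reached.

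The *skeleton* of $D$ is everything except the locations. Generating it requires no samples. Given the skeleton, the locations are independent draws from $p$ and $\tau$.

**The bracket.** Start $m$ rounds before time 0, with $\underline P=(\underline X,\underline W)$ equal to the base points of $D$ and $\overline P=(\overline X,\overline W)$ equal to $D$. A point that dies leaves both pools. A feature $z$ born with mark $u$ joins
$$\underline P\ \text{ if }u\le1+r(z\mid\underline X,\overline W),\qquad\qquad\overline P\ \text{ if }u\le1+r(z\mid\overline X,\underline W).\tag{3}$$
For an input, exchange the two mixed pools $(\underline X,\overline W)$ and $(\overline X,\underline W)$. The pair obtained at time 0 is the *bracket of depth $m$*. It uses only the locations of points alive during these $m$ rounds. As $m$ grows, the brackets shrink to one pool with law $\mu_\nu$ (Lemma 8).

### D. Exact Sampling

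Given $\beta\in(0,1]$, use (2) with $\nu=e^{-\beta}\lambda$. Put $\gamma_0=e^{-\beta}\gamma=1/(\lambda n^2)$ and $\Lambda=\ell_\gamma-\ell_{\gamma_0}$. From a tilted pool $P$ we want to return the feature $z$ with probability
$$\pi_z(P)=\beta\,[\mathbf Q_{\gamma_0}(P)]_{zz}\,e^{-\Lambda(P)},\tag{4}$$
and to reject otherwise. The factor $e^{-\Lambda}$ converts the tilt at level $\nu$ into the tilt at level $\lambda$, and it keeps $\sum_z\pi_z$ below one. A bracket supplies the bounds
$$\underline\pi_z=\beta\,[\mathbf Q_{\gamma_0}(\underline X,\overline W)]_{zz}\,e^{-\Lambda(\overline P)}\quad(z\in\underline W),\qquad\overline\pi=\beta\,\hat d_{\gamma_0}(\overline P)\,e^{-\Lambda(\underline P)},\tag{5}$$
with $\underline\pi_z=0$ for $z\notin\underline W$. These bounds allow a decision before the pool is fully determined.

> **Algorithm 1: Exact Leverage Score Sampling**
>
> **Input:** the feature map $\phi$, sample access to $p$ and $\tau$, and $\lambda$.
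>
> Repeat the following trial independently until a feature is returned.
>
> 1. Run ELSS with $N_0=M_0=\lceil1/\lambda\rceil$. Keep only the trace $\hat d$, and set $\beta=1/(1+\hat d)$.
> 2. Set up a dominating process at level $\nu=e^{-\beta}\lambda$. Draw $U$ uniformly from $[0,1]$. No part of $[0,1]$ is allocated yet.
> 3. For $m=1,2,4,\dots$, extend the same process backward and compute (5) from the bracket of depth $m$.
>    - For each $z$, allocate to $z$ the next unused subinterval of $[0,1]$ from the left. Its length is the increase in $\underline\pi_z$ since the previous depth, starting from zero.
>    - If $U$ lies in an interval allocated to $z$, return the location of $z$.
>    - If $U>\overline\pi$, end the trial with a rejection.
>
> **Output:** a feature $\omega\in\Omega$.

**Remark 1.** The estimate in Step 1 affects only the cost. The output law is exact for every value of $\beta$.

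## III. Theoretical Guarantees

**Assumption 1.** We have $|\phi|\le1$, $\Sigma\ne0$ and $\lambda\in(0,1]$.

**Theorem 1.** *Let Assumption 1 hold, and put $d_*=\min\{1,d_\lambda\}$. Algorithm 1 stops almost surely, and its output has law exactly $q_\lambda$. The total number $T$ of draws from $p$ and $\tau$ satisfies*
$$\mathbb P(T>N)\le C\exp(-c\,d_*\lambda N)\qquad\text{for all }N\ge0.$$
*In particular, $\mathbb ET\le C/(d_*\lambda)$. In expectation, the algorithm makes $O(\lambda^{-2}/d_*)$ evaluations of $\phi$ and $O(\lambda^{-3}/d_*)$ arithmetic operations.*

A lower bound must exclude maps such as $\phi\equiv1$, for which $q_\lambda=\tau$.

**Assumption 2.** There are inputs $x_0,x_1$ such that $\phi(x_0,\cdot)$ and $\phi(x_1,\cdot)$ are linearly independent in $L^2(\tau)$, and their Gram–Schmidt orthonormalization $e_0,e_1$ satisfies $\tau(e_0^2\ne e_1^2)>0$.

**Theorem 2.** *Let $\phi$ be bounded and let Assumption 2 hold. There are $c,C,\lambda_0>0$, depending only on $\phi,\tau,x_0,x_1$, with the following property. For every $\lambda\le\lambda_0$ and every sampler that reads at most $N$ inputs, there is a distribution $p$ on $\{x_0,x_1\}$ for which*
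$$\mathrm{TV}(\text{law of the output},\,q_\lambda)\ge c\exp(-C\lambda N).$$
*This holds even if the sampler knows $\phi$ and $\tau$ completely and has unlimited computation. Every exact sampler reads at least $c/\lambda$ inputs in expectation for some such $p$.*

**Interpretation:** Stopping Algorithm 1 after $N$ draws changes its output with probability at most $\mathbb P(T>N)$. When $d_\lambda$ is bounded below, the two theorems therefore match. Accuracy $\eta$ costs $\Theta(\lambda^{-1}\log(1/\eta))$ inputs for small $\eta$. No fixed budget gives exactness, while a random budget of mean $\Theta(1/\lambda)$ does. The upper bound involves neither the input dimension nor the smallest eigenvalue of a Gram matrix. Up to constants, one exact draw costs as much as one run of ELSS with $N_0=M_0=\lceil1/\lambda\rceil$.

**Example 1.** Let $\phi=\cos(x^\top\omega+b)$, with $\omega$ a nondegenerate Gaussian and $b$ uniform on $[0,2\pi)$. Then $\mathrm{Tr}\,\Sigma=1/2$, so $d_\lambda\ge1/3$ for every $p$.

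Take any $x_0\ne x_1$. For almost every $\omega$, the two cosines are linearly independent functions of $b$. Hence $e_0\pm e_1\ne0$ almost everywhere, and Assumption 2 holds. The minimax error is thus $\exp(-\Theta(\lambda N))$. In contrast, ELSS with $M_0\to\infty$ has error of order $1/(\lambda N_0)$ as $N_0\to\infty$, already for a two-point input distribution (Appendix G).

Running the bracket until it closes removes the bias from a whole pool at once.

**Corollary 1.** *Under Assumption 1, a pool with law $\mu_\lambda$ can be generated from $O(\lambda^{-1}\log(2/\lambda))$ draws in expectation. For every measurable $S\subset\Omega$ it satisfies*
$$\mathbb E\sum_{z\in W}[\mathbf Q_\gamma]_{zz}\mathbf 1_S(z)=\int_Ss_\lambda\,d\tau.$$
*Suppose its inputs receive bounded labels $\mathbf y$ with regression function $f$. Then the random feature ridge predictor is unbiased for population kernel ridge regression:*
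$$\mathbb E\big[\phi(x,W)\mathbf A^\top(\gamma^{-1}I+\mathbf A\mathbf A^\top)^{-1}\mathbf y\big]=\langle k(\cdot,x),(\Sigma+\lambda)^{-1}f\rangle\qquad\text{for all }x.$$

**Remark 2.** Independent runs of Algorithm 1 give i.i.d. draws from $q_\lambda$. Results about the span of such draws, including the approximation bound of [2], therefore apply unchanged. The algorithm does not return the value of the density, so methods that use importance weights must still estimate them.

## IV. Related Literature

**Data-dependent random features:** The optimized distribution is due to Bach [2]. Avron et al. [6] studied its analogue for a fixed data set. Pool-based approximations appear in [4], [5], [7]. These works seek spectral or risk guarantees, for which approximate scores suffice.

**Sampling to a prescribed accuracy:** Yamasaki et al. [8] gave a quantum sampler whose cost is polylogarithmic in $1/\eta$. Isogai, Murao and Yamasaki [9] recently gave a classical counterpart, with a running time bound that scales as $\lambda^{-18}\eta^{-6}$ in these two parameters. Both target the distribution defined by *empirical* data on a grid. They also query spectral weights where we sample from $\tau$, so the oracle models differ. Theorem 1 targets the population distribution and has zero error.

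**Determinantal sampling:** Tilting a Poisson sample of one type of point by a determinant is the intermediate sampling idea of Dereziński [10] and of Dereziński, Calandriello and Valko [11]. It was used to debias ridge regression in [12]. Lemma 2 is a two-sided form of the identity behind these works. The closest algorithm is the exact determinantal sampler of [13]. In our normalization it inspects about $d_\lambda/\lambda$ items, and it needs exact values of the kernel $g$, which are unavailable here.

**Perfect simulation:** The bracket is an instance of coupling from the past [14] in the dominated form of Kendall and Møller [15], with the crossover rule for anti-monotone systems [16]. Decreusefond, Flint and Low [17] applied this framework directly to determinantal processes with a known kernel. We apply it to the tilted pool, whose points interact weakly. The new ingredients are the alternating phases and the contraction argument of Lemma 6 and Proposition 1.

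**Bernoulli factories:** Exact simulation from samples of an unknown law was studied by Keane and O'Brien [18]. Deciding an outcome from nested bounds, as in Step 3, is standard in that literature [19], [20]. The proof of Theorem 2 is a quantitative use of the observation of Nacu and Peres [19] that fast simulation forces analyticity.

**Concluding remarks:** Our results are theoretical. The constants are very large and have not been optimized, and we report no experiments. The bounds are tight for one draw in the worst case over $p$. Repetition gives $M$ independent exact draws from $O(M/(d_*\lambda))$ samples, and we do not know whether this cost can be amortized when $d_\lambda$ is large.

## V. Appendix

### A. Adding one point to a pool

**Lemma 1.** *The quantity $r=r(z\mid P)$ lies in $[0,\gamma|P|]$. It is nondecreasing in $\gamma$ and in the set of points of the type opposite to $z$. It is nonincreasing in the set of points of the same type as $z$. Moreover,*
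$$\ell_\gamma(P+z)-\ell_\gamma(P)=\log(1+r),\qquad0\le\hat d_\gamma(P+z)-\hat d_\gamma(P)\le\frac r{1+r}.$$
*For a feature $z$, $[\mathbf Q_\gamma(P+z)]_{zz}=r/(1+r)$. The numbers $\frac{r(z\mid P-z)}{1+r(z\mid P-z)}$ sum to $\hat d_\gamma(P)$ over the points $z\in P$ of either one type.*

*Proof.* The range and the monotonicity follow from the minimum in (1). By transposition it suffices to treat a feature. Let $\mathbf R=(I+\gamma\mathbf A\mathbf A^\top)^{-1}\preceq I$, so that $r=\gamma\mathbf a^\top\mathbf R\mathbf a$ and $\hat d_\gamma=|X|-\mathrm{Tr}\,\mathbf R$. Adding $z$ multiplies the determinant by $1+r$ and replaces $\mathbf R$ by $\mathbf R'=\mathbf R-\gamma\mathbf R\mathbf a\mathbf a^\top\mathbf R/(1+r)$. Hence $\hat d_\gamma$ increases by $\gamma\mathbf a^\top\mathbf R^2\mathbf a/(1+r)\le r/(1+r)$. The new diagonal entry is $\gamma\mathbf a^\top\mathbf R'\mathbf a=r/(1+r)$, and the last claim follows by taking the trace. ∎

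### B. The determinant identity

**Lemma 2.** *Let $n,\lambda>0$ and $\gamma=1/(\lambda n^2)$. Let $\chi$ be a bounded measurable function on $\mathcal X\times\Omega$, with integral operator $\Xi$ and pool matrix $\mathbf B$. Then $\mathbb E_{\Pi_n}e^{\ell_\gamma}=Z_\lambda$, and*
$$\mathbb E_{\Pi_n}\Big[e^{\ell_\gamma}\,\mathrm{Tr}\big[(\gamma^{-1}I+\mathbf A\mathbf A^\top)^{-1}\mathbf A\mathbf B^\top\big]\Big]=Z_\lambda\,\mathrm{Tr}\big[(\Sigma+\lambda)^{-1}\Phi\Xi^*\big].$$
*In particular, $\chi(x,\omega)=\phi(x,\omega)\mathbf 1_S(\omega)$ gives*
$$\mathbb E_{\Pi_n}\Big[e^{\ell_\gamma}\sum_{z\in W}[\mathbf Q_\gamma]_{zz}\mathbf 1_S(z)\Big]=Z_\lambda\int_Ss_\lambda\,d\tau.\tag{6}$$

*Proof.* By Cauchy–Binet, $\det(I+\gamma\mathbf A\mathbf B^\top)=\sum_j\gamma^j\sum_{|J|=|J'|=j}\det\mathbf A_{JJ'}\det\mathbf B_{JJ'}$. By the factorial moment formula for Poisson processes, its expectation is
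$$\sum_{j\ge0}\frac{\lambda^{-j}}{(j!)^2}\iint\det[\phi(x_a,\omega_b)]_{a,b\le j}\,\det[\chi(x_a,\omega_b)]_{a,b\le j}\,dp^j\,d\tau^j.$$
By Andréief's identity, the $j$-th term is $\lambda^{-j}\mathrm{Tr}\bigwedge^j(\Phi\Xi^*)$. The sum is therefore $\det(I+\Phi\Xi^*/\lambda)$. Taking $\chi=\phi$ gives the first claim.

Hadamard's inequality bounds each integrand by $j^j\|\chi\|_\infty^j$, so the series is dominated uniformly over bounded sets of $\chi$. We may thus replace $\chi$ by $\phi+t\chi$ and differentiate at $t=0$, which gives the second claim. ∎

### C. Pools of independent points

**Lemma 3.** *(i) Let $P$ consist of $a\ge1$ inputs and $b\ge1$ features, all independent, and let $\theta=1/(\gamma ab)$. Then*
$$\frac{\theta a}{1+\theta a}\cdot\frac{\theta b}{1+\theta b}\,d_\theta\le\mathbb E\hat d_\gamma(P)\le d_\theta,\qquad\mathrm{var}\,\hat d_\gamma(P)\le2d_\theta.$$
*(ii) Use the parameters (2). Let $P$ have $a\ge0$ points of the type opposite to $z$ and $b\ge0$ points of the same type, with $z$ and all these points independent. Then*
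$$\mathbb E\,r(z\mid P)\le d_\nu(1+\gamma a)\Big(\frac1{b+1}+\frac a{n^2}\Big).$$

*Proof.* We use a standard leave-one-out argument (see [21]). Let $v_1,\dots,v_j$ be i.i.d. vectors of norm at most 1 in a Hilbert space. Let $\mathsf C=\mathbb E\,v_1\otimes v_1$, let $\hat{\mathsf C}$ be its empirical version, and write $F(\mathsf C)=\mathrm{Tr}[\mathsf C(\mathsf C+\theta)^{-1}]$. Concavity gives $\mathbb EF(\hat{\mathsf C})\le F(\mathsf C)$.

Also $F(\hat{\mathsf C})=\sum_ir_i/(1+r_i)$, where
$$r_i=j^{-1}\langle v_i,(\hat{\mathsf C}-j^{-1}v_i\otimes v_i+\theta)^{-1}v_i\rangle\le\frac1{\theta j}.$$
Convexity and monotonicity of the inverse give $\mathbb Er_i\ge F(\mathsf C)/j$. Hence $\mathbb EF(\hat{\mathsf C})\ge\frac{\theta j}{1+\theta j}F(\mathsf C)$.

Apply these bounds to the columns of $\mathbf A/\sqrt a$, conditionally on the inputs. Then apply them to the vectors $\phi(x,\cdot)\in L^2(\tau)$, $x\in X$. This gives the bounds on the mean. The Efron–Stein inequality and Lemma 1 give
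$$\mathrm{var}\,\hat d_\gamma\le\mathbb E\sum_{z\in P}\big(\hat d_\gamma(P)-\hat d_\gamma(P-z)\big)^2\le2\,\mathbb E\hat d_\gamma.$$

For (ii), we have $r\le\gamma a$ by (1), so we may assume $a\ge1$. Exchangeability and (i) give
$$\mathbb E\frac r{1+r}=\frac{\mathbb E\hat d_\gamma(P+z)}{b+1}\le\frac{d_\nu}{b+1}\max\Big\{1,\frac{a(b+1)}{n^2}\Big\}.\qquad∎$$

### D. The size of the dominating process

Fix a depth $m\ge1$, and number the rounds $0,\dots,m-1$ in the order of time. Let $Y_j$ be the size of $D$ at the start of round $j$, with $Y_m$ the size at time 0. Let $\mathcal F_j$ be the history up to that moment, and let $R_j$ be the number of births in round $j$. The bracket uses $H_m=Y_0+\sum_{j<m}R_j$ samples. Put $\psi(y)=e^{y/2-180n}$.

**Lemma 4.** *We have $\mathbb E\psi(Y_0)\le1$ and $\mathbb Ee^{H_m/4}\le e^{60n(m+1)}$. Moreover,*
$$\mathbb E[\psi(Y_{j+1})\mid\mathcal F_j]\le e^{-75n}(1+\psi(Y_j)),\qquad\mathbb E\big[(Y_j+R_j)\mathbf 1_{\{Y_j+R_j>2000n\}}\mid\mathcal F_j\big]\le\psi(Y_j).\tag{7}$$

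*Proof.* Condition on $\mathcal F_j$. The number $Y'$ of current points that survive the round is $\mathrm{Bin}(Y_j,e^{-4})$, so $\mathbb Ee^{Y'}\le e^{Y_j/30}$.

The count $R_j$ is dominated by a pure birth process run for time 8, with rate $n+\varepsilon(Y_j+i)$ after $i$ births. That count is negative binomial, so
$$\mathbb Ee^{2R_j}\le\Big(\frac{e^{-8\varepsilon}}{1-(1-e^{-8\varepsilon})e^2}\Big)^{Y_j+n/\varepsilon}\le e^{120(\varepsilon Y_j+n)}.$$
Since $Y_{j+1}\le Y'+R_j$, Cauchy–Schwarz yields
$$\mathbb E\big[e^{(Y_{j+1}+R_j)/2}\mid\mathcal F_j\big]\le e^{Y_j/8+60n}.\tag{8}$$

The stationary moment $\mathbb Ee^{Y_0/2}$ is finite. By (8) and Jensen's inequality it is at most $e^{60n}(\mathbb Ee^{Y_0/2})^{1/4}$, hence at most $e^{80n}$. This proves the first claim. Iterating (8) gives $\mathbb Ee^{H_m/4}\le e^{60nm}\,\mathbb Ee^{3Y_0/8}\le e^{60n(m+1)}$.

By (8), the first expectation in (7) is at most $e^{Y_j/8-120n}=e^{-75n}\psi(Y_j)^{1/4}$. For the second, use $y\mathbf 1_{\{y>2000n\}}\le8e^{y/4-250n}$ and (8) to obtain the bound $8e^{3Y_j/8-190n}\le\psi(Y_j)$. ∎

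By stationarity and the case $m=1$, we also have $\|Y_j+R_j\|_{L^4}\le Cn$.

### E. The width of the bracket

By Lemma 1 and (3), the inclusions $\{\text{base points}\}\subset\underline P\subset\overline P\subset D$ hold at all times. Call the points of $\overline P\setminus\underline P$ *undecided*.

The *weight* $w(z)$ of an undecided point is $r(z\mid\cdot)$ evaluated on all current points of $D$ of the opposite type and the current base points of its own type. Then $w(z)\le\gamma|D|$. Also $r(z\mid P)\le w(z)$ for every $P\subset D-z$ that contains the base points. Let $G=G_X+G_W$ be the total weight of the undecided inputs and features, and define the potential
$$\Psi=\ell_\gamma(\overline X,\underline W)-\ell_\gamma(\underline X,\overline W).$$

**Lemma 5.** *We have $|\Psi|\le G$. For every $\gamma'\le\gamma$,*
$$\hat d_{\gamma'}(\overline P)\le\hat d_{\gamma'}(\underline P)+G,\qquad\sum_{z\in\underline W}[\mathbf Q_{\gamma'}(\underline X,\overline W)]_{zz}\ge\hat d_{\gamma'}(\overline X,\underline W)-G\ge\hat d_{\gamma'}(\underline P)-G.$$

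*Proof.* Add undecided points to $\underline P$ one at a time. By Lemma 1, each raises $\ell_\gamma$ and $\hat d_{\gamma'}$ by an amount in $[0,w(z)]$. This gives $-G_W\le\Psi\le G_X$ and the first displayed inequality.

The displayed sum is $\hat d_{\gamma'}(\underline X,\overline W)$ minus the diagonal entries of the undecided features. It is therefore at least $\hat d_{\gamma'}(\underline P)-G_W\ge\hat d_{\gamma'}(\overline X,\underline W)-G_X-G_W$. The last inequality is monotonicity of $\hat d_{\gamma'}$. ∎

Call a point *old* if it was alive when the bracket started, and *new* otherwise. Let $\Delta=\Delta_X+\Delta_W$ count the new undecided inputs and features. The next lemma shows that births accepted by both pools move the potential enough to pay for births accepted by only one.

**Lemma 6.** *Let $\mathcal A$ be the generator during a feature phase, and let $V=\Delta_W-2\Psi$. Whenever $\gamma|D|\le1/4$,*
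$$\mathcal AV\le-\Delta_W+3G\le-V+5G.$$
*During an input phase the same holds with $\Delta_X$ and $V=\Delta_X+2\Psi$.*

*Proof.* By symmetry, consider a feature phase.

*Births.* For a birth at $z$, let $\underline r\le\overline r\le1/4$ be the two values in (3). If the mark is at most $1+\underline r$, the point joins both pools, and $\Psi$ increases by
$$\log\frac{1+\overline r}{1+\underline r}\ge\tfrac45(\overline r-\underline r).$$
If the mark lies in $(1+\underline r,1+\overline r]$, then $\Delta_W$ increases by 1 and $\Psi$ decreases by $\log(1+\underline r)\le1/4$. Larger marks leave $V$ unchanged. Births have intensity $n\,du\,\tau(dz)$, so their contribution to $\mathcal AV$ is at most
$$n\int\Big(\tfrac32-\tfrac85\Big)(\overline r-\underline r)\,d\tau\le0.$$

*Deaths of undecided features.* Such a death does not decrease $\Psi$, and it lowers $\Delta_W$ by one if the feature is new. The total contribution is at most $-\Delta_W$.

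*Deaths of features $z\in\underline W$.* Put $\overline r=r(z\mid\overline X,\underline W-z)$ and $\underline r=r(z\mid\underline X,\overline W-z)$, so that $\underline r\le\overline r\le1/4$. The increase in $V$ is
$$2\log\frac{1+\overline r}{1+\underline r}\le2(1+\overline r)\Big(\frac{\overline r}{1+\overline r}-\frac{\underline r}{1+\underline r}\Big)\le\tfrac52\Big([\mathbf Q_\gamma(\overline X,\underline W)]_{zz}-[\mathbf Q_\gamma(\underline X,\overline W)]_{zz}\Big).$$
By Lemma 5, these terms sum to at most $\frac52G$.

Adding the three contributions gives the first inequality. The second follows from $|\Psi|\le G$. ∎

The potential enters with opposite signs in the two phases, which is the reason for alternating them. We next bound the old points by their weight rather than their number. This avoids a factor $\log(1/\lambda)$ in Theorem 1.

**Lemma 7.** *There are random variables $O_j\ge0$ with $\mathbb EO_j\le Cd_\nu e^{-2j}$ such that $G\le\gamma|D|\Delta+O_j$ throughout round $j$.*

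*Proof.* Consider each old non-base point $z$ alive at the start of round $j$. Evaluate $r(z\mid\cdot)$ on all points of the opposite type alive at some time in the round, together with the base points of its own type alive throughout the round. Let $O_j$ be the sum of these values. By Lemma 1, $O_j$ dominates the total weight of the old undecided points throughout the round.

The number $K_j$ of old points at the start of the round is $\mathrm{Bin}(Y_0,e^{-4j})$ given $Y_0$. Therefore
$$\mathbb EK_j\le Cne^{-4j},\qquad\mathbb EK_j^2\le\mathbb E[Y_0K_j]\le Cn^2e^{-4j}.\tag{9}$$
Base points are born at the constant rate $n$. So the numbers $b_X,b_W$ of base points of each type alive throughout the round are Poisson with mean $ne^{-4}$. For each of them, $\|(b+1)^{-1}\|_{L^4}\le C/n$.

All the sets involved are determined by the skeleton, and the locations are independent given the skeleton. With $a=Y_j+R_j$, Lemma 3(ii) gives
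$$\mathbb EO_j\le d_\nu\,\mathbb E\Big[K_j\,(1+\gamma a)\Big(\frac1{b_X+1}+\frac1{b_W+1}+\frac a{n^2}\Big)\Big].$$
Hölder's inequality with exponents $2,4,4$ completes the proof. ∎

**Proposition 1.** *At time 0, the bracket of depth $m$ satisfies*
$$\mathbb EG\le C(1+d_\nu)(5/8)^m,\qquad\mathbb P(\underline P\ne\overline P)\le Cn(5/8)^m.$$

*Proof.* Let $\Delta_j$ be the value of $\Delta$ after $j$ rounds, and let $I_j$ indicate that $\underline P\ne\overline P$ at that time. Once the pools agree they continue to agree, so $I_{j+1}\le I_j$. Also $I_j\le\Delta_j+K_j$. Put
$$u_j=\mathbb E\Delta_j,\qquad v_j=\mathbb E[I_j\psi(Y_j)].$$

*One phase.* Let $\sigma$ be the first time in round $j$ at which $|D|>2000n$, or $\infty$ if there is none. Consider the feature phase, with time $t\in[0,4]$ measured from its start. Let $\mathbb E^\circ$ denote expectation restricted to the event that $\sigma$ is later than the start of the phase. On that event, up to and including time $\sigma$,
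$$G\le2001\varepsilon\Delta+O_j.$$
Set $M=\sup_{t\le4}\mathbb E^\circ\Delta(t\wedge\sigma)$, which is finite.

The stopped process has bounded rates and bounded $V$. Dynkin's formula for $e^tV$ and Lemma 6 give
$$\mathbb E^\circ\big[e^{t\wedge\sigma}V(t\wedge\sigma)\big]\le\mathbb E^\circ V(0)+5\,\mathbb E^\circ\!\int_0^{t\wedge\sigma}e^sG(s)\,ds.$$
We have $|V-\Delta_W|\le2G$ and $2+2e^4+5(e^4-1)\le400$. Since $400\cdot2001\varepsilon\le1/2$, it follows that
$$\mathbb E^\circ\big[e^{t\wedge\sigma}\Delta_W(t\wedge\sigma)\big]\le\mathbb E^\circ\Delta_W(0)+\tfrac12M+400\,\mathbb EO_j.\tag{10}$$
The count $\Delta_X$ is constant during the phase, so (10) implies $M\le2\mathbb E^\circ\Delta(0)+800\,\mathbb EO_j$. Substituting this into (10) at $t=4$ gives
$$\mathbb E[\Delta_W(4);\,\sigma>4]\le e^{-4}\big(2\mathbb E^\circ\Delta(0)+800\,\mathbb EO_j\big).$$

*One round.* In the feature phase, $\mathbb E^\circ\Delta(0)\le u_j$. The same argument applies to $\Delta_X$ in the input phase. There the restricted initial mean of $\Delta$ is at most $2u_j+800\,\mathbb EO_j$, and $\Delta_W$ is constant. Adding the two estimates,
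$$\mathbb E[\Delta_{j+1};\,\sigma=\infty]\le6e^{-4}u_j+C\,\mathbb EO_j.$$
If $\sigma<\infty$, then $Y_j+R_j>2000n$ and $\Delta_{j+1}\le I_j(Y_j+R_j)$. Hence (7) and Lemma 7 give
$$u_{j+1}\le\tfrac14u_j+v_j+Cd_\nu e^{-2j}.$$
By (7) and (9),
$$v_{j+1}\le e^{-75n}(u_j+\mathbb EK_j+v_j)\le\tfrac18(u_j+v_j)+Ce^{-2j}.$$

*Iteration.* The last two displays imply
$$u_{j+1}+2v_{j+1}\le\tfrac58(u_j+2v_j)+C(1+d_\nu)e^{-2j}.$$
Since $u_0=0$ and $v_0\le1$, we get $u_m+2v_m\le C(1+d_\nu)(5/8)^m$.

If $Y_m\le2000n$, then $\gamma Y_m\Delta_m\le\Delta_m$. Otherwise $\gamma Y_m\Delta_m\le I_mY_m^2\le I_m\psi(Y_m)$. Thus $\mathbb EG\le u_m+v_m+\mathbb EO_{m-1}$, which proves the first bound. The second follows from $\mathbb EI_m\le u_m+\mathbb EK_m$ and $d_\nu\le1/\nu\le n$. ∎

**Lemma 8.** *The brackets are nested as $m$ increases. Almost surely they eventually equal a single pool $P^*$, and $P^*$ has law $\mu_\nu$.*

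*Proof.* When a shallower bracket starts, a deeper one lies between the base points and $D$. By Lemma 1, rule (3) preserves this nesting. Proposition 1 then shows that the brackets eventually close.

Consider a pool $P$ that starts from the base points $m$ rounds before time 0, follows the deaths in $D$, and accepts a birth when $u\le1+r(z\mid P)$. By Lemma 1 it stays inside the bracket of depth $m$. Its value at time 0 therefore equals $P^*$ for all large $m$.

Since $r(z\mid P)\le\gamma|D|$, this pool is itself a Markov process. Active points die at rate 1, and births have density $n(1+r(z\mid P))=ne^{\ell_\gamma(P+z)-\ell_\gamma(P)}$ with respect to $\tau$ or $p$. By the Mecke formula, each phase satisfies detailed balance for $\mu_\nu$.

From any state, the pool is empty after one round with positive probability. So the chain observed once per round is aperiodic and irreducible with respect to the point mass at the empty pool. Such a chain converges in total variation to its invariant probability from almost every starting state [22, Theorem 4]. The initial law is $\Pi_n$, which is equivalent to $\mu_\nu$. Letting $m\to\infty$ identifies the law of $P^*$. ∎

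### F. Proof of Theorem 1 and Corollary 1

**Exactness.** Condition on $\beta$. Since $\gamma\,\partial_\gamma\ell_\gamma=\hat d_\gamma$,
$$\Lambda(P)=\int_{\gamma_0}^{\gamma}\hat d_t(P)\,\frac{dt}t\ \ge\ \beta\,\hat d_{\gamma_0}(P).\tag{11}$$
Thus $\sum_z\pi_z\le\Lambda e^{-\Lambda}\le1$, and $\Lambda$ is nondecreasing in $P$.

By Lemmas 1 and 8, $\underline\pi_z$ increases with $m$ to $\pi_z(P^*)$, and $\overline\pi$ decreases to $\sum_z\pi_z(P^*)$. Both limits are attained at a finite depth. Given $D$, the trial therefore returns $z$ with probability $\pi_z(P^*)$. Applying (6) with $\gamma_0=1/(\lambda n^2)$,
$$\mathbb P(\text{the trial returns a feature in }S\mid\beta)=\frac\beta{Z_\nu}\,\mathbb E_{\Pi_n}\Big[e^{\ell_{\gamma_0}}\sum_z[\mathbf Q_{\gamma_0}]_{zz}\mathbf 1_S(z)\Big]=\beta d_\lambda\frac{Z_\lambda}{Z_\nu}\,q_\lambda(S).$$
Averaging over $\beta$ gives $\kappa\,q_\lambda(S)$, where $\kappa>0$ does not depend on $S$. The first feature returned has law $q_\lambda$.

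**Bounding the success probability.** By Lemma 3(i), the trace in Step 1 has mean in $[d_\lambda/4,d_\lambda]$ and variance at most $2d_\lambda$. Chebyshev's inequality gives $\mathbb P(\hat d<d_\lambda/8)\le128/d_\lambda$. Together with $\beta\le1$, this yields
$$\mathbb E[\beta(1+d_\lambda)]\le C_1\tag{12}$$
for an absolute constant $C_1$. Markov's inequality, applied to $\beta$ and to $1/\beta=1+\hat d$, shows that $\beta(1+d_\lambda)\in[1/4,4C_1]$ with probability at least $1/2$. Moreover,
$$\frac{Z_\lambda}{Z_\nu}=\exp\Big(-\int_\nu^\lambda d_t\,\frac{dt}t\Big)\ge\exp(-e\beta d_\lambda).$$
It follows that $\kappa\ge c\,d_*$.

**Bounding the cost of a trial.** Put $y=\beta\hat d_{\gamma_0}(\underline P)$, $L=\Lambda(\underline P)\ge y$ and $h=\beta G$. Lemma 5 and (11) give $\Lambda(\overline P)\le L+h$ and
$$\overline\pi\le(y+h)e^{-L},\qquad\sum_z\underline\pi_z\ge(y-h)_+\,e^{-L-h}\ge(y-yh-h)e^{-L}.$$
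The values of $U$ that remain undecided therefore have measure at most $(2+y)he^{-L}\le3\beta G$. By Proposition 1, (12) and $d_\nu\le ed_\lambda$, a trial continues past depth $m$ with probability at most $C(5/8)^m$.

Lemma 4 gives $\mathbb P(H_m>250n(m+1)\mid\beta)\le e^{-m}$, and $n\le e/(\varepsilon\lambda)$. Hence the number $T_1$ of draws in one trial, including Step 1, satisfies $\mathbb P(\lambda T_1>t)\le Ce^{-ct}$. In particular, $\mathbb Ee^{c_1\lambda T_1}\le2$ for an absolute $c_1>0$.

**Finishing the proof.** The trials are independent. For every integer $j\ge0$,
$$\mathbb P(T>N)\le(1-\kappa)^j+\mathbb P(T_1+\dots+T_j>N)\le e^{-\kappa j}+2^je^{-c_1\lambda N}.$$
Taking $j=\lfloor c_1\lambda N\rfloor$ proves the tail bound.

A trial evaluates $\phi$ at most $T_1^2$ times. If it ends at depth $m$, it needs $O(mT_1^3)$ operations, using two matrix inversions per phase and rank-one updates within phases. Both $m$ and $\lambda T_1$ have exponential tails. The skeleton must also be extended to the birth times of the old points. By reversibility, (9) and Lemma 4, this takes $O(n\log n)$ expected operations and no samples. Wald's identity multiplies the expected cost of a trial by $1/\kappa$, which proves Theorem 1. ∎

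For Corollary 1, take $\nu=\lambda$ and double the depth until the bracket closes, at depth $m^*$. By Cauchy–Schwarz, Lemma 4 and Proposition 1,
$$\mathbb EH_{m^*}\le\sum_{m=1,2,4,\dots}Cnm\;\mathbb P(m^*\ge m)^{1/2}\le Cn\log n.$$
The first identity of the corollary is (6). The second is Lemma 2 with $\chi(x',\omega)=f(x')\phi(x,\omega)$. ∎

### G. Proof of Theorem 2

We show that the target probability has a pole at distance $O(\lambda)$ from the parameter range, and that a sampler with few inputs cannot imitate this pole.

**The target.** Let $p_a=(1-a)\delta_{x_0}+a\delta_{x_1}$ and $S=\{e_0^2>e_1^2\}$. Since $e_0^2$ and $e_1^2$ both integrate to one, Assumption 2 gives $\tau(S)>0$. Write
$$k_{ij}=k(x_i,x_j),\qquad\Gamma=k_{00}k_{11}-k_{01}^2>0,\qquad\alpha_i=\int_S\phi(x_i,\cdot)^2d\tau,\qquad\zeta=\int_S(e_0^2+e_1^2)\,d\tau.$$

Under $p_a$ we have $s_\lambda=\mathbf v^\top(\mathbf M+\lambda I)^{-1}\mathbf v$, where $\mathbf v=(\sqrt{1-a}\,\phi(x_0,\cdot),\sqrt a\,\phi(x_1,\cdot))^\top$ and $\mathbf M=\int\mathbf v\mathbf v^\top d\tau$. The inverse is proportional to $\lambda I+\mathrm{adj}\,\mathbf M$, and $\mathbf v^\top(\mathrm{adj}\,\mathbf M)\mathbf v=a(1-a)\Gamma(e_0^2+e_1^2)$. With $a=\lambda t$, it follows that
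$$q_\lambda(S)=\frac{A_\lambda(t)}{B_\lambda(t)},\qquad\begin{aligned}A_\lambda(t)&=(1-\lambda t)\alpha_0+\lambda t\alpha_1+t(1-\lambda t)\Gamma\zeta,\\B_\lambda(t)&=(1-\lambda t)k_{00}+\lambda tk_{11}+2t(1-\lambda t)\Gamma.\end{aligned}\tag{13}$$

As $\lambda\to0$, these polynomials converge locally uniformly to $\alpha_0+\Gamma\zeta t$ and $k_{00}+2\Gamma t$. So $B_\lambda$ has a root $t_\lambda\to-k_{00}/(2\Gamma)$, and
$$A_\lambda(t_\lambda)\to\alpha_0-\tfrac12k_{00}\zeta=\tfrac12k_{00}\int_S(e_0^2-e_1^2)\,d\tau>0.$$
Choose $\lambda_0\le1$ so that $|t_\lambda|\le C$ and $|A_\lambda(t_\lambda)|\ge c$ for all $\lambda\le\lambda_0$.

**The sampler.** If a sampler reads at most $N$ inputs, its probability of returning a feature in $S$ is
$$h(a)=\sum_{J\subset\{1,\dots,N\}}c_J\,a^{|J|}(1-a)^{N-|J|},\qquad c_J\in[0,1].$$
For complex $a$, this gives $|h(a)|\le(|a|+|1-a|)^N\le e^{2N|a|}$.

Let $\eta\le1$ be the largest error in the probability of $S$ over $a\in[0,\lambda]$, and define the polynomial
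$$F(t)=B_\lambda(t)h(\lambda t)-A_\lambda(t).$$
Then $|F|\le C\eta$ on $[0,1]$ and $|F(t_\lambda)|\ge c$. On any fixed bounded subset of $\mathbb C$, we have $|F|\le Ce^{C\lambda N}$.

**Finishing the proof.** Substitute $t=\frac12+\frac14(\xi+\xi^{-1})$, which maps the unit circle onto $[0,1]$. Choose a constant $\rho>1$ such that every $t_\lambda$ has a preimage with $1\le|\xi|\le\rho$. Hadamard's three-circles theorem, with inner radius 1 and outer radius $\rho^2$, gives
$$c\le|F(t_\lambda)|\le(C\eta)^{1/2}\big(Ce^{C\lambda N}\big)^{1/2}.$$
Hence $\eta\ge ce^{-C\lambda N}$.

Now stop an exact sampler after $N=\lfloor1/\lambda\rfloor$ inputs. The resulting error is at most the probability that the sampler needed more inputs. For some $p_a$ this probability is therefore at least a positive constant, and the expected number of inputs is at least $c/\lambda$. ∎

**The error of ELSS in Example 1.** As $M_0\to\infty$, ELSS samples from the optimized distribution of the empirical input law. Its probability of returning a feature in $S$ is then the Bernstein polynomial of degree $N_0$ of $f(a)=A_\lambda(a/\lambda)/B_\lambda(a/\lambda)$. By Voronovskaya's formula, the error is $a(1-a)f''(a)/(2N_0)+o(1/N_0)$.

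The limit of (13) as $\lambda\to0$ is a nonconstant fractional linear function with a negative pole, so its second derivative at $t=1$ is nonzero. Hence $|f''(\lambda)|\asymp\lambda^{-2}$ for small $\lambda$. At $a=\lambda$, the error is of order $1/(\lambda N_0)$.
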